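# THE PRICE IN BIAS OF VARIANCE REDUCTION BY INTERPOLATION, IN WAVELET REGRESSION WITH UNIFORM RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

Interpolating random design data before taking a wavelet transform inflates variance. The local averaging rules of Hall and Turlach bring the inflation factor $d$ close to 1, but their integrated squared bias at a jump is of size $n^{-1}(d-1)^{-1}$. We determine how far this trade-off can be improved, for uniform design, a unit jump at a uniformly distributed location, and linear rules that reproduce constants. Let $L=\min\{n,(d-1)^{-2}\}\to\infty$. Among rules that preserve mean squares up to the factor $d$, the least squared bias is asymptotic to $(4\pi n)^{-1}\log L$. If only the conditional variances of interior wavelet coefficients are constrained, it is asymptotic to an explicit multiple of $n^{-1}\log L$ for compactly supported wavelets with a square-integrable derivative, and of $n^{-1}\log\log L$ for Daubechies' four-coefficient wavelet. For the Haar wavelet it is $O(n^{-1})$. Among rules with nonnegative weights and mean inflation at most $d$, it is of exact order $n^{-1}\log L$.

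*Key words and phrases.* Bias, Bures–Wasserstein distance, interpolation, jump discontinuity, lower bound, stochastic design, variance.

## 1. Introduction

One way of applying wavelet methods to randomly spaced data is to interpolate first. Hall and Turlach (1997) showed that this multiplies the variance term of mean integrated squared error by a constant, which equals $d_\nu=1+(2\nu)^{-1}$ when the interpolant averages $2\nu$ neighbouring responses. The factor $d_1=3/2$ is familiar from convolution kernel estimators [Chu and Marron (1991)]. Increasing $\nu$ reduces the inflation, but spreads each jump of the target over $2\nu$ design points. The resulting integrated squared bias is about $\{12n(d_\nu-1)\}^{-1}$. We ask how much of this price has to be paid.

Later methods treat the variance in other ways. Kovac and Silverman (2000) accept it, and give each coefficient its own threshold. Cai and Brown (1999) treat the ordered data as if they were equally spaced. That leaves the errors white, but displaces a jump by about $n^{-1/2}$. Brown, Cai, Low and Zhang (2002) and Reiß (2008) construct multiscale transformations of random design data that are asymptotically equivalent to white noise. These are the constructions closest to ours. They give upper bounds for classes smoother than the critical index $1/2$, or just at it, and those classes exclude jumps. Lower bounds for the bias–variance trade-off in the white noise model, where no design is present, are given by Low (1995) and Derumigny and Schmidt-Hieber (2023). We know of no earlier lower bound for the trade-off considered here.

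In this paper we show that, for uniform design and linear rules, the factor $(d-1)^{-1}$ can be replaced by its logarithm. We give matching lower bounds under three constraints on variance, and for two of them we find the exact constants. In particular, the best orthogonal transformation of random design data into equally spaced data has squared bias asymptotic to $(\log n)/(4\pi n)$ at a randomly placed unit jump. The lower bounds assume nothing about the range over which a rule interpolates.

Our methods come largely from optimal matching. The proof of Theorem 2.1 adapts to matrices the linearization of Ambrosio, Stra and Trevisan (2019), with a two-step approximation like that of Ambrosio and Glaudo (2019). Our nonnegative rule moves mass between dyadic intervals, in the spirit of Ajtai, Komlós and Tusnády (1984). The lower bound for nonnegative rules starts from a counting argument used for allocations to random points; see Holroyd and Peres (2005) and the work of Liggett cited there.

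## 2. Methodology

### 2.1. Model for data

Let $Y_m=g(X_m)+\xi_m$ for $1\le m\le n$, where the $X_m$ are independent and uniform on $[0,1]$. The errors are independent of one another and of the design, with mean 0 and variance $\sigma^2$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$. On $\mathbb R^n$ we use $\langle y,z\rangle_n=n^{-1}\sum y_mz_m$ and the corresponding norm $\|\cdot\|_n$. Where a vector is required, a function $g$ stands for $(g(X_1),\dots,g(X_n))$.

### 2.2. Interpolation rules

A *rule* is a map $Ty=\sum_m y_mw_m$, where the weights $w_m\in L^2[0,1]$ depend measurably on the design and satisfy $\sum w_m=1$. The interpolant is $Y=\sum Y_mw_m$, and its conditional bias given the design is $Tg-g$. With $g_\theta(x)=1(x>\theta)$, put

$$B(T)=n\int_0^1E\|Tg_\theta-g_\theta\|^2\,d\theta. \tag{2.1}$$

If $\|h\|=1$, the conditional variance of $\int Yh$ is $n^{-1}\sigma^2V_T(h)$, where

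$$V_T(h)=n\sum_m\langle w_m,h\rangle^2=\|T^*h\|_n^2 .$$

Thus $V_T(h)$ is the inflation relative to the white noise model.

Consider Hall and Turlach's local average, with $\nu$ fixed and $n\to\infty$. Then $EV_T(1)\to d_\nu$. If $x$ and $\theta$ lie in interior spacings $k$ places apart, then $|Tg_\theta(x)-g_\theta(x)|=(\nu-|k|)_+/(2\nu)$. The product of those spacings has mean asymptotic to $(1+\delta_{k0})n^{-2}$, and so

$$B(T)\to\frac{(\nu+1)(2\nu+1)}{12\nu}>\frac1{12(d_\nu-1)}. \tag{2.2}$$

We shall also use the following *balancing rule*. For a dyadic interval $I$ containing $N_I\ge1$ design points, define a function $Y_I$ on $I$ recursively. If $N_I=1$, let $Y_I$ equal the single response. Otherwise let $I',I''$ be the halves of $I$, labelled so that $N_{I'}\le N_{I''}$. Let $\bar Y_{I''}$ be the mean of the responses in $I''$, and put

$$Y_I=\begin{cases}(1-\omega)Y_{I'}+\omega\bar Y_{I''}&\text{on }I',\\ Y_{I''}&\text{on }I'',\end{cases}\qquad \omega=1-2N_{I'}/N_I. \tag{2.3}$$

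If $N_{I'}=0$ then $\omega=1$, and $Y_{I'}$ is not needed. The interpolant is $Y=Y_{[0,1]}$.

### 2.3. Constraints on variance

Let $\psi$ be a bounded, compactly supported orthonormal wavelet with $\int\psi=0$, and put $\psi_{ij}(x)=2^{i/2}\psi(2^ix-j)$. Fix an integer $M$ such that $\psi$ vanishes outside $[-M+1,M-1]$. Call $(i,j)$ *interior* if $M\le j\le2^i-M$. For $1\le d\le2$ we consider three conditions.

- **(O)** Almost surely, $d^{-1}\|y\|_n^2\le\|Ty\|^2\le d\|y\|_n^2$ for all $y$.
- **(W)** Almost surely, $V_T(\psi_{ij})\le d$ for all interior $(i,j)$.
- **(P)** The weights are nonnegative, and $EV_T(1)\le d$.

Condition (O) says that the rule is nearly orthogonal. When $d=1$ it means that the interpolated errors are exactly white on the range of $T$. Condition (W) is weaker, and is what one needs in order to threshold all levels with a single noise level $d\sigma^2/n$. Condition (P) covers the local averages above, for $d>d_\nu$ and large $n$.

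Write $B_{\rm O}$, $B_{\rm W}$ and $B_{\rm P}$ for the infima of $B(T)$ under the respective conditions. Put

$$L=\min\{n,(d-1)^{-2}\},$$

with $L=n$ when $d=1$. Statements as $L\to\infty$ are uniform in $n$ and $d$.

### 2.4. Main theoretical results

**THEOREM 2.1.** *As $L\to\infty$,*

$$B_{\rm O}=\frac{\log L}{4\pi}+O\{(\log L\,\log\log L)^{1/2}\}.$$

*When $d=1$, the upper bound is attained by a rule for which the values $Y\{(m-\frac12)/n\}$, $1\le m\le n$, are an orthogonal transformation of $Y_1,\dots,Y_n$.*

**THEOREM 2.2.** *Let $\psi$ be as in Section 2.3, and let $L\to\infty$.*

(a) *If $\psi$ is absolutely continuous and $\psi'\in L^2$, then*
$$B_{\rm W}\sim\frac{\int\psi^4}{8\int(\psi')^2}\,\log_2L.$$

(b) *If $\psi$ is Daubechies' wavelet with four filter coefficients, then*
$$B_{\rm W}\sim\frac{\int\psi^4}{21}\,\log\log L.$$

(c) *If $\psi$ is the Haar wavelet, then $B_{\rm W}=O(1)$.*

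**THEOREM 2.3.** *There are absolute constants $C_1,C_2>0$ such that, for all $n$ and $1\le d\le2$,*

$$C_1\log L-C_2\le B_{\rm P}\le C_2\log(2L).$$

*The upper bound is attained by a nonnegative rule that has $V_T(h)\le d$ almost surely for all $h$ of unit norm, and that satisfies*

$$E\|Tg-g\|^2\le C_2\,{\rm TV}(g)^2\,n^{-1}\log(2L) \tag{2.4}$$

*for every $g$ of finite total variation ${\rm TV}(g)$. When $d=1$ this is the balancing rule.*

### 2.5. Discussion

**REMARK 2.1** (Comparison with local averaging). Let $n\to\infty$ and then $d\downarrow1$. Theorem 2.3 replaces the price $\{12(d-1)\}^{-1}$ at (2.2) by a multiple of $\log\{1/(d-1)\}$, and shows that no nonnegative rule achieves a smaller order. Under (O) the exact price is $(2\pi)^{-1}\log\{1/(d-1)\}$.

**REMARK 2.2** (Stochastic and deterministic design). Let $x_m=(m-\frac12)/n$, and let $O$ range over design-dependent orthogonal matrices that fix constant vectors. Then

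$$\inf_O\int_0^1E\sum_m\{(Og_\theta)_m-g_\theta(x_m)\}^2\,d\theta\sim\frac{\log n}{4\pi}. \tag{2.5}$$

For the lower bound, extend $Oy$ to a step function. This gives a rule satisfying (O) with $d=1$, and changes the square root of the criterion by at most 1. For the upper bound, use the rule of Section 3.3 and write (3.1) with the grid norm in place of $\|\cdot\|$. The terms with $k<n$ are unchanged, and the others contribute $O(1)$.

By a change of variable, (2.5) holds for any continuous, strictly increasing design distribution $F$, with grid $F^{-1}(x_m)$ and with $dF(\theta)$ in place of $d\theta$. It therefore measures the cost of converting a stochastic design into its deterministic counterpart. Hall and Turlach [(1997), Remark 2.6] drew attention to the difference between the two. Simply ordering the data gives $\sum E|X_{(m)}-x_m|$ in (2.5), which is of size $n^{1/2}$.

**REMARK 2.3** (Effect of the wavelet). A wavelet that covers about $t$ design points has, roughly half the time, a relative shortage of points of size $t^{-1/2}$. To satisfy (W), its coefficient must then be smoothed. A rough wavelet has energy at high frequencies, which can be removed with little effect on the response to a jump. For a smooth wavelet the cost is asymptotically the same at each level with $1\ll t\ll L$.

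**REMARK 2.4** (Scope). The criterion (2.1) concerns bias given the design, and our lower bounds are not minimax bounds for estimating $g$. Also, nonnegativity cannot be dropped from (P). If we add the constant $n^{-1}\sum Y_m-\int Y$ to the nearest neighbour interpolant $Y$, we obtain a signed rule with $V_T(1)=1$ and $B(T)=O(1)$.

**REMARK 2.5** (Mean integrated squared error). Let $\phi$ be a bounded, compactly supported father wavelet for $\psi$, and suppose $\psi$ has $r\ge1$ vanishing moments. Let $p$ be a power of 2, put $\phi_j(x)=p^{1/2}\phi(px-j)$, and extend $g$ and $Y$ by zero. With $\hat b_{ij}=\langle Y,\psi_{ij}\rangle$, the thresholded estimator is

$$\hat g=\sum_j\langle Y,\phi_j\rangle\phi_j+\sum_{i:\,p\le2^i\le n}\sum_j\hat b_{ij}\,1(|\hat b_{ij}|\ge\delta)\,\psi_{ij}.$$

Suppose $g$ has $r$ bounded, continuous derivatives between finitely many breakpoints, among which we count 0 and 1. Call $\psi_{ij}$ *regular* if its supporting interval contains no breakpoint. Let $S_p$ be the sum of $\langle g,\psi_{ij}\rangle^2$ over regular wavelets with $2^i\ge p$. This is the usual squared bias term. It is $O(p^{-2r})$ and does not involve the design.

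**THEOREM 2.4.** *In the setting of Remark 2.5, suppose the errors are Normal, $p\asymp n^{1/(2r+1)}$, and $\delta^2=Dn^{-1}\log n$ with $D>2\sigma^2$. If $Y$ is given by the balancing rule, then*

$$\int E(\hat g-g)^2\le\sigma^2n^{-1}p+S_p+O\{n^{-1}(\log n)^2\}.$$

## 3. Proof of Theorem 2.1

### 3.1. Preliminaries

Throughout, $C$ and $c$ denote generic positive constants. Put $e_k(x)=2^{1/2}\cos(k\pi x)$ and $\lambda_k=(k\pi)^{-2}$ for $k\ge1$. We have

$$\int_0^1g_\theta(x)\,2^{1/2}\sin(k\pi\theta)\,d\theta=\{2^{1/2}-e_k(x)\}/(k\pi).$$

Since $T$ reproduces constants, Parseval's identity in $\theta$ gives

$$B(T)=n\sum_{k\ge1}\lambda_kE\|Te_k-e_k\|^2. \tag{3.1}$$

Let $Z_{jk}=\langle e_j,e_k\rangle_n-\delta_{jk}$. This is an average of $n$ independent centred variables bounded by 3, and

$$EZ_{jk}^2=n^{-1}(1-\tfrac12\delta_{jk}),\qquad|E(Z_{jk}Z_{jl}Z_{kl})|\le27n^{-2}. \tag{3.2}$$

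Comparison with an integral shows that, uniformly in $1\le K\le n$,

$$\sum_{j,k\le K}\frac1{j^2+k^2}=\frac\pi2\log K+O(1),\qquad\sum_{K<j,k\le n}\frac1{j^2+k^2}=\frac\pi2\log\frac nK+O(1). \tag{3.3}$$

### 3.2. Lower bound

Let $T$ satisfy (O), and let $U$ be the isometry in its polar decomposition. Then $T-U$ has operator norm at most $d-1\le L^{-1/2}$. In this step all indices range over $(K,n]$, where $K=\lceil n/L\rceil$. Put

$$v_k=Ue_k,\qquad B_0=\sum_k\lambda_kE\|v_k-e_k\|^2.$$

Since $n\sum_k\lambda_kE\|(T-U)e_k\|^2\le n/(LK)\le1$, formula (3.1) implies

$$B(T)^{1/2}\ge(nB_0)^{1/2}-1. \tag{3.4}$$

Define $H_{jk}=Z_{jk}/(j^2+k^2)$ and $S=\sum_{j,k}H_{jk}Z_{jk}$. We have $\langle v_j,v_k\rangle=\delta_{jk}+Z_{jk}$, and $H$ is symmetric, so

$$S=\sum_j\Big\langle v_j-e_j,\ \sum_kH_{jk}(v_k+e_k)\Big\rangle .$$

By the Cauchy–Schwarz inequality and the bound $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$,

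$$(ES)^2\le B_0\,\pi^2\sum_jj^2\,E\Big\{4\sum_kH_{jk}^2+2\sum_{k,l}H_{jk}H_{jl}Z_{kl}\Big\}.$$

By symmetry, $\sum_{j,k}j^2H_{jk}^2=S/2$. Since $\sum_k(j^2+k^2)^{-1}\le\pi/(2j)$, (3.2) shows that the cubic terms contribute at most $C/n$. Hence $(ES)^2\le B_0(2\pi^2ES+C/n)$. Using (3.2), (3.3) and $n/K\ge L/2$, we obtain

$$nB_0\ge\frac{nES}{2\pi^2}-C\ge\frac{\log L}{4\pi}-C.$$

With (3.4), this proves the lower bound.

### 3.3. Upper bound when $d=1$

Here matrices have order $n-1$, and $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_{n-1})$. For nonnegative definite $G$ and $G'$, let $\Delta(G,G')$ be the minimum of the Frobenius norm $\|R-R'\|_F$ subject to

$$R^{\mathsf T}R=\Lambda^{1/2}G\Lambda^{1/2},\qquad R'^{\mathsf T}R'=\Lambda^{1/2}G'\Lambda^{1/2}.$$

Any two choices of $R$ differ by an orthogonal factor on the left, so $\Delta$ satisfies the triangle inequality. It is a Bures–Wasserstein distance; see Bhatia, Jain and Lim (2019). Put

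$$Q(A)=\frac12\sum_{j,k}\frac{\lambda_j\lambda_k}{\lambda_j+\lambda_k}A_{jk}^2=\frac1{2\pi^2}\sum_{j,k}\frac{A_{jk}^2}{j^2+k^2}.$$

The next lemma is a matrix version of Peyre's (2018) comparison of Wasserstein distance with a negative Sobolev norm.

**LEMMA 3.1.** *If $G\succeq\alpha I$ and $G'\succeq\alpha'I$, where $\alpha>0$ and $\alpha'\ge0$, then*

$$\Delta(G,G')\le2\,(\alpha^{1/2}+\alpha'^{1/2})^{-1}\,Q(G'-G)^{1/2}.$$

PROOF. By continuity we may assume $\alpha'>0$. For $0\le s\le1$ let

$$A_s=\Lambda^{1/2}\{(1-s)G+sG'\}\Lambda^{1/2},\qquad\alpha_s=(1-s)\alpha+s\alpha',$$

so that $A_s\succeq\alpha_s\Lambda$. Let $H_s$ be the symmetric solution of $H_sA_s+A_sH_s=\dot A_s$. Solve $\dot R_s=R_sH_s$ with $R_0=A_0^{1/2}$. Then $R_s^{\mathsf T}R_s$ and $A_s$ satisfy the same linear differential equation and initial condition, and so are equal. Therefore

$$\|\dot R_s\|_F^2={\rm tr}(H_sA_sH_s)=\tfrac12{\rm tr}(H_s\dot A_s)\le\{{\rm tr}(H_s\Lambda H_s)\}^{1/2}Q(G'-G)^{1/2}.$$

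The last step is the Cauchy–Schwarz inequality, using ${\rm tr}(H\Lambda H)=\frac12\sum(\lambda_j+\lambda_k)H_{jk}^2$. Also ${\rm tr}(H_s\Lambda H_s)\le\alpha_s^{-1}\|\dot R_s\|_F^2$. Thus $\|\dot R_s\|_F\le\alpha_s^{-1/2}Q(G'-G)^{1/2}$, and the lemma follows on integrating over $s$. ∎

Let $\bar e_k=\langle e_k,1\rangle_n$. The vectors $e_k-\bar e_k$, for $k<n$, lie in the $(n-1)$-dimensional subspace of $\mathbb R^n$ orthogonal to constants. Their Gram matrix is $G=I+Z-\bar e\bar e^{\mathsf T}$. By the definition of $\Delta$, there is an isometry $T$ of that subspace onto the span of the functions $e_1,\dots,e_{n-1}$ such that

$$\sum_{k<n}\lambda_k\|T(e_k-\bar e_k)-e_k\|^2=\Delta(I,G)^2.$$

It is obtained from one singular value decomposition. Setting $T1=1$ gives a rule that satisfies (O) with $d=1$. The functions $1,e_1,\dots,e_{n-1}$ are also orthonormal on the grid $(m-\frac12)/n$, so the grid values of $Ty$ are an orthogonal transformation of $y$. Since $nE\bar e_k^2=1$ and $n\sum_{k\ge n}\lambda_k\le C$, (3.1) gives

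$$B(T)^{1/2}\le\{nE\Delta(I,G)^2\}^{1/2}+C. \tag{3.5}$$

For large $n$ put $K=\lfloor n/(\log n)^4\rfloor$ and $\varepsilon=1/\log n$. Let $Z^K$ agree with $Z$ for $j,k\le K$ and vanish elsewhere. We use the matrix Chernoff inequality [Tropp (2012), Theorem 1.1]. It states that if independent, nonnegative definite $K\times K$ matrices have norms at most $a$, and their sum has mean $I$, then the least eigenvalue of the sum is below $1-\varepsilon$ with probability at most $K\exp\{-\varepsilon^2/(2a)\}$.

Taking $a=2K/n$, we see that $I+Z^K\succeq(1-\varepsilon)I$ outside an event of probability $O(n^{-2})$. That event is negligible in (3.5), because $\Delta(I,G)$ is bounded. Off it, apply Lemma 3.1 to the pairs $(I,I+Z^K)$ and $(I+Z^K,G)$, obtaining

$$\Delta(I,G)\le(1-\varepsilon)^{-1/2}\{Q(Z^K)^{1/2}+2Q(Z-Z^K)^{1/2}+2Q(\bar e\bar e^{\mathsf T})^{1/2}\}.$$

By (3.2), (3.3) and the bound $E\bar e_k^4\le Cn^{-2}$,

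$$nEQ(Z^K)\le\frac{\log n}{4\pi}+C,\qquad nEQ(Z-Z^K)\le C\log\log n,\qquad nEQ(\bar e\bar e^{\mathsf T})\le C.$$

We always have $B(T)\le4n$, which deals with small $n$. Hence, for all $n$,

$$B(T)\le\frac{\log n}{4\pi}+C\{\log(3n)\log\log(3n)\}^{1/2}. \tag{3.6}$$

### 3.4. Passage to general $d$

Put $B^*(T)=n\sup_\theta E\|Tg_\theta-g_\theta\|^2$.

**LEMMA 3.2.** *For each $N\ge1$ let $T_N$ be a rule for sample size $N$, with $\|T_Ny\|\le\|y\|_N$ and $B(T_N)\le\Gamma(N)$, where $\Gamma$ is nondecreasing. Then for each $n$ and $1\le d\le2$ there is a rule $T$ with $\|Ty\|^2\le d\|y\|_n^2$ and*

$$B(T)\le d\,\Gamma\{CL\log(2L)\}+C.$$

*If the $T_N$ are isometries then $T$ satisfies* (O), *and if they have nonnegative weights then so does $T$. The same statements hold with $B^*$ in place of $B$.*

PROOF. Put $\varepsilon=d-1$ and $t_0=32\varepsilon^{-2}\log(2/\varepsilon)$, with $t_0=\infty$ if $d=1$. Note that $\min(n,4t_0)\le CL\log(2L)$. If $n<2t_0$, take $T=T_n$. Otherwise define $i_0$ by $t_0\le n2^{-i_0}<2t_0$.

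Call a dyadic interval *good* if $d^{-1}\le N_I/(n|I|)\le d$. Starting from $[0,1]$, bisect an interval whenever its length exceeds $2^{-i_0}$ and both its halves are good. Every final interval $I$ is good. On it use $T_{N_I}$, rescaled to $I$. Then

$$\int_I(Ty)^2\le|I|N_I^{-1}\sum_{X_m\in I}y_m^2,$$

with equality for isometries. This gives the assertions about norms and signs.

The function $Tg_\theta-g_\theta$ vanishes outside the final interval $I$ that contains $\theta$, and its squared norm is at most $4|I|$. By Chernoff's bound, a given dyadic interval of length $t/n$ has a half that is not good with probability at most $4\exp(-\varepsilon^2t/16)$. So for each $\theta$, final intervals longer than $2^{-i_0}$ contribute to $nE\|Tg_\theta-g_\theta\|^2$ at most

$$16\sum_{t=n2^{-i}\ge2t_0}t\exp(-\varepsilon^2t/16)\le C\varepsilon^{-2}\exp(-\varepsilon^2t_0/16)\le C.$$

If $|I|=2^{-i_0}$, bound the indicator that $I$ is final by the indicator that it is good, and condition on $N_I$. The points in $I$ are then uniform, and $N_I\le\min(n,4t_0)$. Thus $I$ contributes to $B(T)$ at most

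$$E\{n|I|^2N_I^{-1}\Gamma(N_I);\ I\text{ good}\}\le d\,|I|\,\Gamma\{\min(n,4t_0)\}.$$

Now sum over $I$. For $B^*$, consider only the interval containing $\theta$, and omit one factor $|I|$. ∎

Apply the lemma with $\Gamma$ given by (3.6). Since $d\le1+L^{-1/2}$, the upper bound in Theorem 2.1 follows.

## 4. Proof of Theorem 2.2

### 4.1. Reduction to one coefficient

Fix $0<\gamma<1/8$. In this section constants may depend on $\psi$, $M$ and $\gamma$, and $t_1$ denotes a sufficiently large constant.

For an interior pair $(i,j)$ put $t=n2^{-i}$ and $X_m'=2^iX_m-j$, and write $\langle w_m,\psi_{ij}\rangle=2^{-i/2}t^{-1}a_m$. Reproduction of constants and condition (W) require that

$$\sum a_m=0,\qquad t^{-1}\sum a_m^2\le d. \tag{4.1}$$

Define

$$\beta(u)=t^{-1}\sum a_m1(X_m'>u)-\int_u^\infty\psi.$$

A change of variable gives $n\int\langle Tg_\theta-g_\theta,\psi_{ij}\rangle^2d\theta=2^{-i}t\|\beta\|^2$. Let $\kappa_{ij}$ be the infimum of $tE\|\beta\|^2$ over design-dependent $a$ satisfying (4.1). Let $\Sigma=\sum2^{-i}\kappa_{ij}$, where the sum is over interior pairs with $t\ge t_1$. We claim that

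$$\Sigma\le B_{\rm W}\le\Sigma+C. \tag{4.2}$$

The first inequality is Bessel's. For the second, choose nearly optimal $a$ for each interior pair with $t\ge t_1$, and $a=0$ for the other interior pairs. The latter cost at most $Ct$ per level, and so $O(1)$ in all. On the orthogonal complement of the interior wavelets, let $Ty$ agree with the nearest neighbour interpolant. The squared error of that interpolant at $g_\theta$ is at most the length of the spacing containing $\theta$, so it too costs $O(1)$. The resulting $T$ reproduces constants and satisfies (W).

Let $\mu=t^{-1}\sum\delta_{X_m'}$. For $f$ supported in $[-M,M]$ put $\eta(f)=\int f\,d\mu-\int f\,dx$. If $f$ is nonrandom, then $E\eta(f)=0$ and $E\eta(f)^2\le\|f\|^2/t$. Define

$$\zeta=-t^{1/2}\eta(\psi^2),\qquad\Omega=E\{\zeta-t^{1/2}(d-1)\}_+^2\le\int\psi^4 .$$

### 4.2. Smoothness of the wavelet

Put $s(\rho)=\|\psi(\cdot+\rho)-\psi\|^2$ and $J(\rho)=s(\rho)/\rho^2$. In cases (a), (b) and (c), respectively, for integers $k\ge1$,

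$$J(2^{-k})\to\int(\psi')^2,\qquad J(2^{-k})=2+\tfrac{21}2k,\qquad J(2^{-k})=6\cdot2^k. \tag{4.3}$$

Only (b) needs proof. In that case the autocorrelation $\Phi$ of the father wavelet is the fundamental function of the four-point interpolation scheme, and the autocorrelation of $\psi$ is $2\Phi(2x)-\Phi(x)$ [Saito and Beylkin (1993)]. Thus $\Phi$ is even, $\Phi(l)=\delta_{0l}$ at integers, and for $h=2^{-k}$ with $k\ge0$,

$$\Phi(h/2)=\tfrac9{16}\{\Phi(0)+\Phi(h)\}-\tfrac1{16}\{\Phi(-h)+\Phi(2h)\}.$$

So $y_k=1-\Phi(2^{-k})$ satisfies $y_{k+1}=\frac12y_k-\frac1{16}y_{k-1}$, with $y_{-1}=y_0=1$. Hence $y_k=(1+\frac34k)4^{-k}$, and $s(2^{-k})=2(2y_{k-1}-y_k)$ gives (4.3).

The function $s^{1/2}$ is subadditive. Expanding $\rho$ in binary, we deduce that for $0<\rho\le1/2$,

$$s(\rho)\le C\rho\ \text{ in all cases},\qquad s(\rho)\le C\rho^2\log(1/\rho)\ \text{ in cases (a) and (b)}. \tag{4.4}$$

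Also, $J(2^{-k})\ge c$ in all cases. Let $\rho_\pm$ be the largest integer power of 2 not exceeding $t^{-1/4\pm\gamma}$.

### 4.3. Lower bound for $\kappa_{ij}$ in cases (a) and (b)

Take $\rho=\rho_-$ and $h(x)=\rho^{-1}\int_0^\rho\psi(x+u)\,du$. Then $\|h'\|^2=J(\rho)$, and (4.4) gives $\|h-\psi\|^2\le Ct^{-1/2-\gamma}$. By (4.1) and the inequality $2ah\le a^2+h^2$,

$$2\int h'\beta=2t^{-1}\sum a_mh(X_m')-2\langle h,\psi\rangle\le d-1+\eta(h^2)+\|h-\psi\|^2.$$

Consequently

$$2J(\rho)^{1/2}\|\beta\|\ge\{-\eta(h^2)-(d-1)-\|h-\psi\|^2\}_+ .$$

Since $tE\eta(h^2-\psi^2)^2\le C\|h-\psi\|^2$, Minkowski's inequality gives $2\{J(\rho)\kappa_{ij}\}^{1/2}\ge\Omega^{1/2}-Ct^{-\gamma}$. Therefore

$$\kappa_{ij}\ge\frac\Omega{4J(\rho_-)}-Ct^{-\gamma}. \tag{4.5}$$

### 4.4. Upper bound for $\kappa_{ij}$ in all cases

Take $\rho=\rho_+$, and write $s=s(\rho)\ge ct^{-1/2+2\gamma}$. The second difference $v=\psi(\cdot+\rho)-2\psi+\psi(\cdot-\rho)$ satisfies

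$$\int v=0,\qquad\langle\psi,v\rangle=-s,\qquad\|v\|^2\le4s,\qquad\int\Big(\int_u^\infty v\Big)^2du\le\rho^2s. \tag{4.6}$$

We first smooth $\psi$ by an amount that depends on the design. Put

$$z=\{-\eta(\psi^2)-(d-1)\}_++t^{-1/2-\gamma},\qquad\alpha=z/(2s),\qquad\chi=\psi+\alpha v.$$

Divide $[-M,M]$ into intervals $I$ of length $b=1/\lceil t^{1/4}\rceil$, and let a bar denote averaging over these intervals. By (4.4), $\|\psi-\bar\psi\|^2\le b^{-1}\int_0^bs(u)\,du\le Cb$.

Let $\ell=(\log t)^2$. Let $\mathcal E$ be the event that $|\eta(f)|\le(\|f\|t^{-1/2}+t^{-1})\ell$ for each of the following bounded functions $f$:

- $1_I$, $\psi1_I$ and $v1_I$, for every $I$;
- $\psi(\psi-\bar\psi)$;
- all squares and pairwise products of $\psi,v,\bar\psi,\bar v$.

Bernstein's inequality gives $P(\mathcal E^c)\le Ct^{-2}$. On $\mathcal E^c$ take $a=0$, which contributes $O(t^{-1})$ to $tE\|\beta\|^2$.

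On $\mathcal E$, for $t\ge t_1$, we have $z\le Ct^{-1/2}\ell$, $\alpha\le Ct^{-2\gamma}\ell\le1$ and $\mu(I)\ge b/2$. Let $q$ be the step function equal to $q_I=\eta(\chi1_I)/\mu(I)$ on $I$, and to 0 outside $[-M,M]$. Take $a_m=(\chi-q)(X_m')$. Then

$$\int_I(\chi-q)\,d\mu=\int_I\chi\,dx\quad\text{for every }I, \tag{4.7}$$

and so $\sum a_m=0$.

Next we check the variance constraint. On $\mathcal E$,

$$|q_I|\le Ct^{-3/8}\ell,\qquad|q_I-b^{-1}\eta(\chi1_I)|\le Ct^{-3/4}\ell^2.$$

It follows that $\int q^2d\mu=O(t^{-3/4}\ell^2)$ and $\int\chi q\,d\mu=\eta(\chi\bar\chi)+O(t^{-3/4}\ell^2)$. Hence

$$t^{-1}\sum a_m^2=\|\chi\|^2+\eta(\chi^2-2\chi\bar\chi)+O(t^{-3/4}\ell^2).$$

By (4.6), $\|\chi\|^2\le1-z+2\alpha z$. Also,

$$\eta(\chi^2-2\chi\bar\chi)=-\eta(\psi^2)+2\eta\{\psi(\psi-\bar\psi)\}+O(\alpha t^{-1/2}\ell),$$

and the middle term is $O(t^{-5/8}\ell)$. Combining these estimates,

$$t^{-1}\sum a_m^2\le1-z-\eta(\psi^2)+o(t^{-1/2-\gamma})\le d$$

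for $t\ge t_1$. Thus (4.1) holds.

Finally we bound the bias. Write $\beta(u)=\alpha\int_u^\infty v+\beta_1(u)$. By (4.6), the first term has norm at most $z/\{2J(\rho)^{1/2}\}$. By (4.7), $\beta_1$ vanishes outside $[-M,M]$, and for $u\in I$,

$$|\beta_1(u)|\le|\eta(\chi1_{I\cap(u,\infty)})|+|\eta(\chi1_I)|.$$

Split $\chi$ into $\psi$ and $\alpha v$, and use $\alpha\le1$. This gives $tE(\|\beta_1\|^2;\mathcal E)\le Cb$. Minkowski's inequality now yields

$$\kappa_{ij}\le\frac\Omega{4J(\rho_+)}+Ct^{-\gamma}. \tag{4.8}$$

### 4.5. Conclusion

The variable $\zeta$ is a sum of independent centred terms bounded by $Ct^{-1/2}$. Its variance is $\int\psi^4-2^{-i}$, and its fourth moment is bounded.

If $t>L$, then $L=(d-1)^{-2}$, and the fourth moment bound gives $\Omega\le CL/t$. These levels contribute $O(1)$ to $\Sigma$. So do the remainders $Ct^{-\gamma}$, and so does any bounded number of levels.

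If $t\to\infty$ and $t/L\to0$, then $2^{-i}=t/n\to0$ and $t^{1/2}(d-1)\to0$. The number of interior $j$ is then asymptotic to $2^i$. By the central limit theorem and uniform integrability, $\Omega\to\frac12\int\psi^4$.

It remains to sum over levels with $t_1\le t\le L$, using (4.3), (4.5) and (4.8). Successive values of $\log_2t$ differ by 1.

In case (a), the contribution per level tends to $\int\psi^4/\{8\int(\psi')^2\}$, and there are $\log_2L+O(1)$ levels.

In case (b), $J(\rho_\pm)\sim\frac{21}8(1\mp4\gamma)\log_2t$, and $\sum1/\log_2t\sim\log\log L$. So all limit points of $\Sigma/\log\log L$ lie between $\int\psi^4/\{21(1+4\gamma)\}$ and $\int\psi^4/\{21(1-4\gamma)\}$.

In case (c), $1/J(\rho_+)\le t^{-1/8}$, which is summable.

The theorem follows from (4.2), on letting $\gamma\downarrow0$ in case (b).

## 5. Proof of Theorem 2.3

### 5.1. Lower bound

Let $T$ satisfy (P), and put

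$$\tau(s)=E\int_0^1\sum_mw_m(x)\,1(|X_m-x|>s)\,dx.$$

At $\theta=x\pm s$, the error $|Tg_\theta(x)-g_\theta(x)|$ equals the total weight at $x$ of the design points beyond $\theta$. Jensen's inequality therefore gives

$$B(T)\ge\frac n2\int_0^\infty\tau^2. \tag{5.1}$$

Let $W_m=\int w_m$. Since $\sum W_m=1$ and $nE\sum W_m^2\le d$, we have $E\sum|W_m-n^{-1}|\le(d-1)^{1/2}\le L^{-1/4}$. For $I=[y,y+h]\subseteq[0,1]$, nonnegativity implies

$$\int_I\sum_{X_m\notin I}w_m(x)\,dx\ge(h-N_I/n)_+-\sum_{X_m\in I}|W_m-n^{-1}|.$$

Integrate over $0\le y\le1-h$ and take expectations. The set of $y$ for which $x\in I$ and $X_m\notin I$ has measure at most $\min(h,|X_m-x|)$. So the left side becomes at most $\int_0^h\tau$.

For $n^{-1}\le h\le1/2$, the second and fourth moments of the binomial distribution show that $E(h-N_I/n)_+\ge c(h/n)^{1/2}$. Hence, for an absolute constant $c_0\in(0,1)$,

$$h^{-1}\int_0^h\tau\ge c_0(nh)^{-1/2}-L^{-1/4}\ge\tfrac12c_0(nh)^{-1/2}\qquad\text{when }1\le nh\le\tfrac14c_0^2L^{1/2}.$$

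Hardy's inequality states that $\int_0^\infty(h^{-1}\int_0^h\tau)^2dh\le4\int_0^\infty\tau^2$. With (5.1) it gives $B(T)\ge C_1\log L-C_2$.

### 5.2. Upper bound

Let $T$ be the balancing rule. Its weights are nonnegative and sum to 1. We claim that in $Y_I$ the weight of each response in $I$ has average $1/N_I$ over $I$. This follows by induction from (2.3), since

$$\frac{1-\omega}{2N_{I'}}=\frac1{N_I}\quad(N_{I'}\ge1),\qquad\frac{1+\omega}{2N_{I''}}=\frac1{N_I}.$$

In particular $\int w_m=1/n$, and Jensen's inequality gives $\|Ty\|\le\|y\|_n$.

Fix $x$. Let $I_i$ be the dyadic interval of length $2^{-i}$ containing $x$, and let $N_i=N_{I_i}$. Put $\omega_i=|1-2N_i/N_{i-1}|$ if $N_{i-1}\ge1$, and $\omega_i=0$ otherwise.

The total weight at $x$ of the points outside $I_j$ is at most $\omega_1+\dots+\omega_j$. This is trivial if some $\omega_i=1$. Otherwise the recursion reaches $I_j$, and $Y_{I_j}(x)$ enters $Y(x)$ with coefficient at least $\prod_{i\le j}(1-\omega_i)$.

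Given $N_{i-1}$, the count $N_i$ is binomial with probability $1/2$. Hence

$$E\omega_i^2=E(N_{i-1}^{-1};N_{i-1}\ge1)\le2E(N_{i-1}+1)^{-1}\le2^i/n,$$

and so $E(\omega_1+\dots+\omega_j)^2\le C2^j/n$. Take the least $j$ with $2^{-j}<|x-\theta|$. Then $g_\theta$ is constant on $I_j$, and

$$E\{Tg_\theta(x)-g_\theta(x)\}^2\le\min\{1,\ C/(n|x-\theta|)\}.$$

Integrating over $x$ gives $B^*(T)\le C\log(2n)$.

For general $d$, Lemma 3.2 now provides a nonnegative rule with $\|Ty\|^2\le d\|y\|_n^2$ and $B^*(T)\le C\log(2L)$. Since $T^*$ has the same norm as $T$, we have $V_T(h)\le d$ whenever $\|h\|=1$. Off a countable set, a function $g$ of bounded variation equals a constant plus $\int g_\theta\,dg(\theta)$. So Minkowski's inequality gives (2.4).

## 6. Proof of Theorem 2.4

Write each empirical coefficient as $b+\beta+\xi$, where $b$ is the true coefficient and $\beta$ is the conditional bias. By Theorem 2.3, $\xi$ is conditionally Normal with mean 0 and variance at most $\sigma^2/n$. By (2.4), the sum of $E\beta^2$ over all coefficients is $O(n^{-1}\log n)$.

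At most $p+C$ father wavelets meet $[0,1]$. They contribute at most $\sigma^2p/n+O(n^{-1}\log n)$ to the risk.

Each level has $O(1)$ wavelets that are not regular. Those with $2^i>n$ have $b^2=O(2^{-i})$, and contribute $O(n^{-1})$. Each of the $O(\log n)$ others has squared error at most $2\delta^2+2(\beta+\xi)^2$. Together they contribute $O\{n^{-1}(\log n)^2\}$.

A regular wavelet with $2^i>n$ contributes $b^2$. For one with $p\le2^i\le n$, Taylor expansion gives $|b|\le Cp^{-r-1/2}=o(\delta)$. Choose $0<\varepsilon<1/2$ with $(1-2\varepsilon)^2D>2\sigma^2$. For large $n$ the squared error is at most

$$b^2+(\beta+\xi)^2\,1\{|\beta+\xi|\ge(1-\varepsilon)\delta\}\le b^2+2(1+\varepsilon^{-2})\beta^2+2\xi^2\,1\{|\xi|\ge(1-2\varepsilon)\delta\}.$$

The last term has mean $o(n^{-2})$, uniformly, and only $O(n)$ such wavelets meet $[0,1]$. The terms $b^2$ from all regular wavelets sum to $S_p$. Adding the contributions proves the theorem.
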